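# An Exact Excitation Condition for Decentralized Online Regularized Learning Over Random Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Fu proved that decentralized online regularized linear regression converges almost surely when a series of minimum eigenvalues, computed over windows of fixed length, diverges. We replace this sufficient condition by one that is necessary and sufficient along almost every sample path: every sequence of unit vectors must have infinite *action*. Only second conditional moments of the coefficients are needed, and the noises may depend on the graphs and regressors. Over uniformly strongly connected digraphs, we show that the network converges exactly when a fusion center does. For unbalanced digraphs this holds if the gains decrease and their $3/2$ powers are summable, and the exponent $3/2$ is sharp. We also give explicit eigenvalue tests. One is necessary and sufficient for two-dimensional parameters. Another settles the remaining critical case of the 1986 Chen–Guo conjecture on the stochastic gradient algorithm.

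## I. Introduction

In decentralized online regression, each node of a network corrects its estimate of a common parameter using its own measurement and noisy copies of its neighbors' estimates. A basic question is how much information the measurements and links must supply for every node to learn the parameter.

Kar, Moura and Ramanan [2] analyzed such consensus plus innovations algorithms for independent data. For constant gains and a fixed graph, Xie and Guo [3] gave a cooperative information condition for exponential stability, which is also necessary for a class of weakly dependent regressors. For decaying gains and random digraphs, Wang, Li and Zhang [4] considered the minimum eigenvalue $\Lambda_k$ of a conditional information matrix over the $k$-th window of length $h$. They required a deterministic, nonsummable lower bound on it. The work closest to ours is that of Zhang, Li and Fu [1]. They added regularization and communication noises, and their main theorem weakens the requirement to $\sum_k\Lambda_k=\infty$ a.s.

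Related results on fixed graphs treat Hilbert spaces [5] and continuous time [6]. Gan and Liu [7] showed that a distributed stochastic gradient (SG) algorithm on a fixed undirected graph is consistent exactly when its transition matrix tends to zero, and gave a sufficient condition on the data. Distributed least squares [8] needs less excitation, but the nodes must exchange matrices.

The corresponding question has been open even for one node. Let $r_k$ be the accumulated energy of the regressors, and suppose the condition number of the information matrix is $\mathcal O((\ln r_k)^\alpha)$. Chen and Guo [9], [10] showed that SG can fail for $\alpha>1$ and conjectured that it converges for $\alpha\le1$. Guo [11] proved this for $\alpha\le1/3$. Yao and Zhang [12] reached $\alpha<1$ and left $\alpha=1$ open. For deterministic gradient flows, Praly [13] and Barabanov and Ortega [14] gave a test with windows of variable length. Chitour, Mason and Prandi [15] proved that this test is optimal over classes of signals, although it is not necessary for an individual signal.

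This paper makes four contributions.

1. Theorem 1 identifies the set of sample paths on which the algorithm of [1] converges. It contains Theorem 1 of [1], has weaker standing assumptions, and also gives mean square convergence.
2. Theorem 2 gives eigenvalue tests for the new condition.
3. Theorem 3 shows that a strongly connected network converges on the same event as a fusion center, even if its graphs are unbalanced.
4. Theorem 4 proves the Chen–Guo conjecture at $\alpha=1$. It also removes the assumption $r_k=\mathcal O(r_{k-1})$ made in [11], [12].

Several tools are borrowed. Our action is modeled on De Giorgi's energy-dissipation functional for gradient flows [16]. The reduction of consistency to a matrix product goes back to [9]. We carry it out with almost supermartingales [17] and the window decomposition of stochastic approximation [18]. Weighting the information by $r_k$ appears in [12]. There it is applied to disjoint blocks, whereas we average over overlapping windows. The weighted norms for unbalanced graphs follow Touri and Nedić [19].

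Section II describes the model, Section III states the results, Section IV gives two examples, and Section V concludes. The proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\otimes$ is the Kronecker product. For a symmetric matrix $S$, the two smallest eigenvalues are $\lambda_{\min}(S)$ and $\lambda_2(S)$, and $S\ge0$ means positive semidefinite. We write $s^\pm=\max\{\pm s,0\}$. The constant $C$ may change from line to line.

## II. The Decentralized Regression Model

Node $i\in\{1,\dots,N\}$ observes the unknown $x_0\in\mathbb R^n$ through $y_i(t)=H_i(t)x_0+v_i(t)$ and runs

$$
\begin{aligned}
x_i(t+1)={}&x_i(t)+a(t)H_i^T(t)\big(y_i(t)-H_i(t)x_i(t)\big)-\lambda(t)x_i(t)\\
&+b(t)\sum_{j\ne i}w_{ij}(t)\big(x_j(t)-x_i(t)+f_{ji}(x(t))\,\xi_{ji}(t)\big).
\end{aligned}\tag{1}
$$

Here $x(t)$ stacks the estimates, $w_{ij}(t)\in\mathbb R$ is the random weight of the arc from $j$ to $i$, and $\xi_{ji}(t)\in\mathbb R^n$ is a communication noise. The error is $\delta(t)=x(t)-\mathbf 1_N\otimes x_0$.

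All data are adapted to a filtration $\{\mathscr F(t),t\ge-1\}$ on a complete probability space. Fix an integer $h\ge1$, and put
$$\mathcal I_k=\{kh,\dots,(k+1)h-1\},\qquad \mathcal F_k=\mathscr F(kh-1),\qquad \mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k].$$

**(A1)** The functions $f_{ji}:\mathbb R^{Nn}\to\mathbb R$ are Borel, and $|f_{ji}(x)|\le\sigma(1+\|x\|)$ for a constant $\sigma$.

**(A2)** Given $\mathscr F(t-1)$, the variables $H_i^TH_i$, $w_{ij}$, $H_i^Tv_i$ and $w_{ij}\xi_{ji}$ at time $t$ have finite second moments. The last two have conditional mean zero.

**(A3)** For $t\in\mathcal I_k$, the gains $a(t),b(t),\lambda(t)$ are nonnegative and $\mathcal F_k$-measurable. There is an $\mathcal F_k$-measurable $q_k\ge0$ such that, at each $t\in\mathcal I_k$ and for all $i,j$,
$$\mathbb E\big[a^2(\|H_i^TH_i\|^2+\|H_i^Tv_i\|^2)+b^2(w_{ij}^2+\|w_{ij}\xi_{ji}\|^2)\,\big|\,\mathscr F(t-1)\big]\le q_k^2 .$$
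With $\ell_k=\sum_{t\in\mathcal I_k}\lambda(t)$, we have $\sum_k(q_k^2+\ell_k)<\infty$ a.s.

**Remark 1.** The hypotheses of [1, Theorem 1] imply (A1)–(A3) with $q_k=C\max_{t\in\mathcal I_k}(a(t)+b(t))$. That theorem assumes in addition:

- monotone gains and bounded Laplacians;
- bounded conditional moments of $H_i^TH_i$ of order $2^{\max\{h,2\}}$;
- independence of the joint noise process from the graphs and regressors;
- noise intensities that depend only on $x_j-x_i$.

More general state-dependent intensities are listed as an open problem in [1]. Assumption (A1) admits all those of linear growth.

Define
$$W_{ij,k}=\sum_{t\in\mathcal I_k}\mathbb E_k[b(t)w_{ij}(t)],\qquad R_{i,k}=\sum_{t\in\mathcal I_k}\mathbb E_k[a(t)H_i^T(t)H_i(t)],\qquad R_k=\sum_{i=1}^NR_{i,k}.$$
Let $W_k=[W_{ij,k}]$, with zero diagonal, and let $L_k=\operatorname{diag}(W_k\mathbf 1_N)-W_k$ be its Laplacian. We call $W_k$ *balanced* if $W_k\mathbf 1_N=W_k^T\mathbf 1_N$. Put
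$$A_k=L_k\otimes I_n+\operatorname{diag}(R_{1,k},\dots,R_{N,k}),\qquad \Lambda_k=\lambda_{\min}\Big(\frac{A_k+A_k^T}2\Big).$$
Thus $\Lambda_k$ is the quantity $\Lambda_k^h$ of [1]. By (A3), $|W_{ij,k}|\le hq_k$, $\|R_{i,k}\|\le hq_k$ and $\|A_k\|\le Cq_k$.

**Definition 1.** A *run* is a solution of (1) started at some time $mh$ from an $\mathcal F_m$-measurable state. All runs use the same data and gains. A run *succeeds* if $\delta(t)\to0$. An event $\mathcal E$ is the *convergence event* of the algorithm if

- every run succeeds a.s. on $\mathcal E$, and
- a.s. outside $\mathcal E$, at least one of the countably many runs with a deterministic rational initial state fails.

Such an event is unique up to null sets.

**Remark 2.** Later starting times are included because one singular step can erase the initial error without any further excitation. Suppose the $f_{ji}$ are constant and the one-step transition matrices are invertible. Then $x(mh)$ is an affine bijective function of $x(0)$. So, a.s. outside $\mathcal E$, the successful values of $x(0)$ lie in a proper affine subspace.

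## III. Main Results

We first introduce the excitation condition. Lemmas 1 and 2 then lead to Theorem 1, and Theorem 2 gives ways to check its condition. Lemma 3 and Theorem 3 treat unbalanced graphs, and Theorem 4 treats SG.

For a matrix $S\ge0$ and a vector $d$, let
$$\psi_S(d)=\max_{\|p\|\le1}\,(p^Td-p^TSp)\ \ge0 .$$

**Definition 2.** Let $S_k\ge0$ and $K_k=-K_k^T$. The *action* of a sequence of unit vectors $z=\{z_k\}$ is
$$J(z)=\sum_{k=0}^\infty\Big[z_k^TS_kz_k+\psi_{S_k}(z_{k+1}-z_k+K_kz_k)\Big].\tag{2}$$
We call $\{(S_k,K_k)\}$ *exciting* if $J(z)=\infty$ for every $z$. We call $\{S_k\}$ exciting if $\{(S_k,0)\}$ is.

The first term of (2) is the information received in the direction $z_k$. The second is a cost for changing direction. It is quadratic for small moves in the range of $S_k$ and linear for moves in its kernel.

**Lemma 1.** Assume (A1)–(A3). For a run, put $X_k=\delta(kh)$ and $g_k=X_{k+1}-(I-A_k)X_k$. Then, with $c_k=C(1+q_k+\ell_k)^h$ and $C$ a deterministic constant independent of the run,
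$$\|\mathbb E_kg_k\|\le c_k(q_k^2+\ell_k)(1+\|X_k\|),$$
$$\mathbb E_k\Big[\|g_k\|^2+\max_{t\in\mathcal I_k}\|\delta(t)-X_k\|^2\Big]\le c_k^2(q_k+\ell_k)^2(1+\|X_k\|)^2 .$$

The next lemma is deterministic and is the core of the argument.

**Lemma 2.** In the setting of Definition 2, suppose $\sup_k\|S_k\|<\infty$ and $\sum_k\|K_k\|^2<\infty$. Fix $B\ge1$ and a summable sequence $\epsilon_k\ge0$. Call $\{Y_k,k\ge m\}$ a *$B$-orbit* if $\|Y_k\|\le B$ and
$$Y_{k+1}=(I-K_k)Y_k+S_k^{1/2}u_k+\rho_k,\qquad\|\rho_k\|\le B\epsilon_k,\qquad\sum_{k\ge m}\big(Y_k^TS_kY_k+\|u_k\|^2\big)\le B .$$

(I) If $\{(S_k,K_k)\}$ is exciting, every $B$-orbit tends to zero.

(II) If $J(z)<\infty$, then for all large $m$, every $B$-orbit with $Y_m=z_m$ satisfies $\inf_{k\ge m}\|Y_k\|\ge1/2$.

**Theorem 1.** Assume (A1)–(A3) and $\sum_k\Lambda_k^-<\infty$ a.s. Let $S_k$ be the positive part of $(A_k+A_k^T)/2$, and let $K_k=(A_k-A_k^T)/2$. Then the convergence event of (1) is
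$$\mathcal E=\big\{\{(S_k,K_k)\}\text{ is exciting}\big\}.$$
If $q_k^2+\ell_k+\Lambda_k^-$ is dominated by a deterministic summable sequence, then also $\mathbb E[\|\delta(t)\|^2\mathbf 1_{\mathcal E}]\to0$ for every run with a square integrable initial state.

**Remark 3.** Theorem 1 of [1] assumes $\Lambda_k^-\le\lambda(k)$, with $\lambda(k)$ summable, and $\sum_k\Lambda_k=\infty$. Discarding the second term of (2) gives $J(z)\ge\sum_k\Lambda_k^+$, so that theorem is a special case of ours. Example 1 shows that the inclusion is strict.

Summability of $\lambda$ cannot be dropped. If $N=n=H_1=1$, there is no noise, and $a(t)=\lambda(t)=1/(t+2)$, then $x(t)\to x_0/2$.

For balanced graphs the skew part plays no role, and only orders of magnitude matter.

**Corollary 1.** Assume (A1)–(A3), and let every $W_k$ be entrywise nonnegative and balanced. Then $S_k=(A_k+A_k^T)/2$, and the convergence event is $\{\{S_k\}\text{ is exciting}\}$. This event is unchanged if $S_k$ is replaced by $S_k'$ with $cS_k\le S_k'\le S_k/c$, where $c\in(0,1]$ may depend on the sample path.

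For the conditionally balanced graphs of [1] one may take $h=1$ here, so no window length has to be chosen. The following tests apply to each sample path separately.

**Theorem 2.** Let $\{S_k\}$ be a bounded sequence of positive semidefinite matrices.

(I) Let $0<r_{-1}\le r_0\le\cdots$ satisfy $\|S_k\|\le c(1-r_{k-1}/r_k)$ for a constant $c$. Then $\{S_k\}$ is exciting if
$$\sum_{k=0}^\infty\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big)\lambda_{\min}\Big(\sum_{l=0}^kr_lS_l\Big)=\infty .\tag{3}$$

(II) Let $\mathcal T_j$ be disjoint finite intervals of indices, and let $G_j=\sum_{k\in\mathcal T_j}S_k$. Then $\{S_k\}$ is exciting if $\sum_j\lambda_{\min}(G_j)/(1+\operatorname{tr}G_j)^2=\infty$.

(III) Suppose also that $\mathcal T_0,\mathcal T_1,\dots$ are consecutive, $\sup_j\operatorname{tr}G_j<\infty$ and $\inf_j\lambda_2(G_j)>0$. Then $\{S_k\}$ is exciting if and only if
$$\sum_j\lambda_{\min}(G_j+G_{j+1})=\infty .\tag{4}$$

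**Remark 4.** Test (II) is the analogue of the condition in [13]–[15]. For $2\times2$ matrices, (III) decides every case. If $\sum_k\operatorname{tr}S_k<\infty$, a constant $z$ has finite action. Otherwise, end each interval as soon as its accumulated trace reaches $1$, which gives $\lambda_2(G_j)\ge1/2$.

For unbalanced graphs, $\sum_k\Lambda_k^-$ can be infinite. Then neither Theorem 1 nor [1] applies, and we use a connectivity condition instead.

**(C)** The sequences $q_k$ and $\ell_k$ are deterministic, and $W_{ij,k}\ge0$. There is a constant $\theta>0$ such that, for each $k$, the arcs with $W_{ij,k}\ge\theta q_k$ form a strongly connected digraph a.s.

For $Z=(Z_1,\dots,Z_N)\in\mathbb R^{Nn}$ and a probability vector $\pi$, write
$$\|Z\|_\pi^2=\sum_i\pi_i\|Z_i\|^2,\qquad\mathcal D_k(Z)=q_k\max_{i,j}\|Z_i-Z_j\|^2+\sum_iZ_i^TR_{i,k}Z_i .$$

**Lemma 3.** Under (A2), (A3) and (C), there are deterministic constants $k_0$ and $C$ with the following property. On almost every sample path there are probability vectors $\pi_k$, $k\ge k_0$, depending only on the sequence $\{W_l\}$, whose entries are at least $1/C$ and which satisfy
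$$\pi_{k+1}^T(I-L_k)=\pi_k^T,\qquad\|(I-A_k)Z\|_{\pi_{k+1}}^2\le(1+Cq_k^2)\|Z\|_{\pi_k}^2-\mathcal D_k(Z)/C\quad\text{for all }Z.\tag{5}$$

The *fusion center* is algorithm (1) with a single node that holds all the measurements and uses the same $a(t)$ and $\lambda(t)$.

**Theorem 3.** Assume (A1)–(A3), (C), and one of the following:

(a) every $W_k$ is balanced;

(b) every $W_k$ is deterministic;

(c) $q_k$ is nonincreasing and $\sum_kq_k^{3/2}<\infty$.

Then the network and the fusion center have the same convergence event, namely $\mathcal E=\{\{R_k\}\text{ is exciting}\}$. Moreover, $\mathbb E[\|\delta(t)\|^2\mathbf 1_{\mathcal E}]\to0$ for every run with a square integrable initial state.

For $n=2$, Theorem 3 and Remark 4 give an explicit necessary and sufficient condition for the network. In any dimension, the cumulative information gives the following test.

**Corollary 2.** Assume (A1) and (A2), with the conditional second moments bounded by a constant. Let $a(t)=b(t)=1/(t+1)$, and let $\lambda(t)\ge0$ be deterministic and summable. Suppose $\mathbb E_kw_{ij}(t)\ge0$ for $t\in\mathcal I_k$. Suppose also that, for a constant $\theta>0$ and every $k$, the arcs with $\sum_{t\in\mathcal I_k}\mathbb E_kw_{ij}(t)\ge\theta$ form a strongly connected digraph. Then every run succeeds a.s. on the event
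$$\sum_{k=0}^\infty\frac1{(k+1)^2}\,\lambda_{\min}\Big(\sum_{l=0}^k\sum_{t\in\mathcal I_l}\sum_{i=1}^N\mathbb E_l[H_i^T(t)H_i(t)]\Big)=\infty .\tag{6}$$
For $n=1$, this is the convergence event.

In particular, it suffices that the minimum eigenvalue in (6) grows like $k/\ln k$, however the information is distributed over time and over the nodes.

**Theorem 4.** For vectors $\varphi_k\in\mathbb R^n$, put
$$r_k=1+\sum_{l=0}^k\|\varphi_l\|^2,\qquad M_k=\sum_{l=0}^k\varphi_l\varphi_l^T,\qquad S_k=\frac{\varphi_k\varphi_k^T}{r_k}.$$
Then $(I-S_k)\cdots(I-S_0)\to0$ if and only if $\{S_k\}$ is exciting. This holds whenever
$$r_k\to\infty\qquad\text{and}\qquad\lambda_{\max}(M_k)/\lambda_{\min}(M_k)=\mathcal O(\ln r_k).\tag{7}$$
Suppose further that $y_k=\varphi_k^Tx_0+v_k$, where $\varphi_k$ is $\mathcal F_k$-measurable, $v_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E_kv_k=0$, and $\mathbb E_kv_k^2\le Cr_k^\eta$ with $\eta<1$. Then the SG estimates
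$$\hat x_{k+1}=\hat x_k+\frac{\varphi_k}{r_k}(y_k-\varphi_k^T\hat x_k),$$
with $\hat x_0$ measurable with respect to $\mathcal F_0$, converge to $x_0$ a.s. on the event (7).

By the counterexample in [10], restated as [12, Theorem 4], $\ln r_k$ in (7) cannot be replaced by any higher power of it.

## IV. Examples

Both examples are verified analytically in Appendix A.

**Example 1.** Take $n=2$ and a fixed strongly connected digraph with nonnegative weights. Let
$$H_1(t)=\big(\cos\ln(t+1),\ \sin\ln(t+1)\big),\qquad H_i(t)=0\quad(i>1).$$
Let the noises be independent and centered with bounded variances. Let $f_{ji}=1$, $\lambda=0$ and $a(t)=b(t)=(t+1)^{-\tau}$ with $1/2<\tau\le1$. The condition of [1] fails for every $h$ and every such $\tau$. The convergence event has probability one if $\tau=1$, and probability zero if $\tau<1$.

Thus larger gains can destroy convergence, an instance of the freezing effect recalled in [15, Remark 1.2]. It follows that no condition that is monotone in the gain-weighted information matrices can be both necessary and sufficient.

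**Example 2.** Let $b(t)\in(0,1/8]$ be any nonincreasing sequence with $\sum b^2(t)<\infty$ and $\sum b^{3/2}(t)=\infty$. Take
$$N=2,\quad n=h=1,\quad H_i=f_{ji}=1,\quad v_i=\lambda=0,\quad a=b^{3/2},\quad x_1(0)=x_2(0)=x_0 .$$
Along this run, let $(w_{12},w_{21})=(1,2)$ when $x_1(t)\ge x_2(t)$, and $(2,1)$ otherwise. Let $\xi_{21}=\zeta/w_{12}$ and $\xi_{12}=-\zeta/w_{21}$, where the $\zeta(t)$ are i.i.d. standard normal variables that generate the filtration.

Then (A1)–(A3) and (C) hold with $q_k=3b(k)$, and $R_k=2a(k)$ is exciting. Yet $\delta(t)$ does not tend to zero in probability. Hence the exponent $3/2$ in Theorem 3(c) is sharp when the graphs may depend on past noises.

## V. Conclusions

We have characterized the sample paths on which decentralized online regularized regression converges. Under the hypotheses of Theorem 3, they are those on which a fusion center converges. Three questions remain:

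1. Does an explicit series such as (4) exist without the condition on $\lambda_2$?
2. What convergence rates can be read from the action?
3. Can the $3/2$ condition be removed when the noises are independent of the graphs and regressors?

## Appendix A. Proofs of the Theorems and Corollaries, and Verification of the Examples

Put $T_k=I-A_k$ and $\Psi(k,m)=T_{k-1}\cdots T_m$, with $\Psi(m,m)=I$. Let
$$\mathcal S=\{\Psi(k,m)\to0\text{ as }k\to\infty,\text{ for every }m\}.$$
It is equivalent to require this for all large $m$. Lemmas C.1 and C.2 are stated and proved in Appendix C.

**Proof of Theorem 1.** Write $A_k=S_k+K_k-U_k$, where $U_k\ge0$ and $\|U_k\|=\Lambda_k^-$. For every $Y$,
$$\|T_kY\|^2\le(1+2\Lambda_k^-+\|A_k\|^2)\|Y\|^2-2Y^TS_kY.\tag{A.1}$$
Fix a sample path with $\sum_k(\Lambda_k^-+q_k^2)<\infty$. Let $Y_k=\Psi(k,m)Y_m$ with $\|Y_m\|=1$. By (A.1), both $\sup_k\|Y_k\|$ and $\sum_kY_k^TS_kY_k$ are bounded independently of $m$ and $Y_m$. So $Y$ is a $B$-orbit, with $u_k=-S_k^{1/2}Y_k$, $\rho_k=U_kY_k$, $\epsilon_k=\Lambda_k^-$, and $B$ independent of $m$ and $Y_m$. The two parts of Lemma 2 give $\mathcal E=\mathcal S$ up to a null set. In particular, $\mathcal E$ is measurable.

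By Lemma 1 and (A.1), Lemma C.2 applies under its condition (i), with $\Theta_k=I$. Hence, for every run, $X_k$ is a.s. bounded and tends to zero a.s. on $\mathcal S$.

Let $Q_k=\max_{t\in\mathcal I_k}\|\delta(t)-X_k\|^2$. Lemma 1 gives $\sum_k\mathbb E_kQ_k<\infty$ a.s. Stopping before this series exceeds a given constant shows that $\sum_kQ_k<\infty$ a.s. Thus every run succeeds a.s. on $\mathcal S$.

Conversely, choose $Nn$ rational states whose errors form a basis, and start a run from each of them at every time $mh$. By Lemma C.2(II), a.s. outside $\mathcal S$ one of these runs fails.

In the dominated case, Lemma C.2(III) gives $\sup_k\mathbb E\|X_k\|^2<\infty$ and $\mathbb E[\|X_k\|^2\mathbf 1_{\mathcal S}]\to0$. Lemma 1 then gives $\mathbb EQ_k\to0$. ∎

**Proof of Corollary 1.** A nonnegative balanced weight matrix is a sum of weighted simple directed cycles. Let $L$ be the Laplacian, tensored with $I_n$, of a cycle $i_1,\dots,i_s,i_{s+1}=i_1$ of weight $\omega$. Then
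$$z^TLz=\frac\omega2\sum_l\|z_{i_l}-z_{i_{l+1}}\|^2,\qquad p^TLz=\omega\sum_l(p_{i_l}-p_{i_1})^T(z_{i_l}-z_{i_{l+1}}).$$
The first identity gives $\Lambda_k\ge0$. The second, with the Cauchy–Schwarz inequality, gives $|p^TLz|\le2N(p^TLp)^{1/2}(z^TLz)^{1/2}$. Summing over the cycles,
$$|p^TK_kz|\le2N(p^TS_kp)^{1/2}(z^TS_kz)^{1/2}.$$
Therefore $\psi_{S_k}(\pm K_kz)\le N^2z^TS_kz$. By Lemma C.1(c), the actions for $(S_k,K_k)$ and $(S_k,0)$ are finite together. The same holds for $(S_k,0)$ and $(S_k',0)$. Now apply Theorem 1. ∎

**Proof of Theorem 2.** For (I) and (II), suppose $J(z)<\infty$. Put $\alpha_k=z_k^TS_kz_k$ and $\psi_k=\psi_{S_k}(z_{k+1}-z_k)$. For $l\le k$, Lemma C.1(b) and (d) give
$$\|z_k-z_l\|^2\le4\Big(1+\sum_{l\le s<k}\|S_s\|\Big)\sum_{l\le s<k}\psi_s .$$
Hence
$$z_k^TS_lz_k\le2\alpha_l+8\|S_l\|\Big(1+\sum_{l\le s<k}\|S_s\|\Big)\sum_{l\le s<k}\psi_s.\tag{A.2}$$

(I) We have $\|S_l\|\le c$ and $\|S_s\|\le c\ln(r_s/r_{s-1})$. So
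$$1+\sum_{l\le s<k}\|S_s\|\le1+c+c\ln\frac{r_k}{r_l}\le(1+2c)\sqrt{\frac{r_k}{r_l}}.$$
Also $r_l\|S_l\|\le c(r_l-r_{l-1})$ and $\sum_{l\le s}(r_l-r_{l-1})/\sqrt{r_l}\le2\sqrt{r_s}$. Multiplying (A.2) by $r_l$ and summing over $l\le k$ gives
$$\lambda_{\min}\Big(\sum_{l\le k}r_lS_l\Big)\le2\sum_{l\le k}r_l\alpha_l+16c(1+2c)\sqrt{r_k}\sum_{s<k}\sqrt{r_s}\,\psi_s .$$
Next,
$$\sum_{k\ge l}\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big)\le\frac1{r_l},\qquad\sum_{k>s}\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big)\sqrt{r_k}\le2\sum_{k>s}\Big(\frac1{\sqrt{r_k}}-\frac1{\sqrt{r_{k+1}}}\Big)\le\frac2{\sqrt{r_s}} .$$
So the series (3) is at most $2\sum_l\alpha_l+32c(1+2c)\sum_s\psi_s$, which is finite.

(II) Let $k$ be the last index of $\mathcal T_j$, and sum (A.2) over $l\in\mathcal T_j$. This gives
$$\lambda_{\min}(G_j)\le8(1+\operatorname{tr}G_j)^2\sum_{l\in\mathcal T_j}(\alpha_l+\psi_l),$$
so the series in (II) is finite.

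(III) If (4) holds, the series diverges over even $j$ or over odd $j$. Apply (II) to the corresponding intervals $\mathcal T_j\cup\mathcal T_{j+1}$.

Conversely, let $\mu_j=\lambda_{\min}(G_{j-1}+G_j)$ be summable, with unit eigenvectors $\zeta_j$. Let $e_j$ be a unit eigenvector for $\lambda_{\min}(G_j)$. Choose signs successively so that $e_j^T\zeta_j\ge0$ and $e_j^T\zeta_{j+1}\ge0$. Put $\bar\mu_j=\mu_j+\mu_{j+1}$. For $\zeta\in\{\zeta_j,\zeta_{j+1}\}$, the component $\zeta^\perp$ orthogonal to $e_j$ satisfies
$$0\le1-e_j^T\zeta\le\|\zeta^\perp\|^2\le\bar\mu_j/\lambda_2(G_j).$$
Inverting $G_j$ on $e_j^\perp$, we can therefore write
$$\zeta_{j+1}-\zeta_j=G_jp_j+\varrho_j,\qquad\|p_j\|^2+\|\varrho_j\|\le C\bar\mu_j .$$
Let $Y_k=\zeta_j$ at the first index of $\mathcal T_j$. For $k\in\mathcal T_j$, put $Y_{k+1}=Y_k+S_kp_j$, adding $\varrho_j$ at the last step. The path then arrives at $\zeta_{j+1}$. On $\mathcal T_j$ we have $\|Y_k-\zeta_j\|\le C\|p_j\|$. With $u_k=S_k^{1/2}p_j$, it follows that
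$$\sum_{k\in\mathcal T_j}\big(Y_k^TS_kY_k+\|u_k\|^2\big)\le C\bar\mu_j .$$
So $Y$ is a $B$-orbit, for suitable $B$ and $\epsilon_k$, and it does not tend to zero. By Lemma 2(I), $\{S_k\}$ is not exciting. ∎

**Proof of Theorem 3.** The fusion center satisfies (A3) with $Nq_k$, and its matrix $A_k$ is $R_k\ge0$. By Theorem 1, its convergence event is $\mathcal E$.

We next show that $\mathcal S=\mathcal E$ for the network. By (5), $\|\Psi(k,m)\|$ is bounded by a deterministic constant. Let $m\ge k_0$ and $Z_k=\Psi(k,m)Z_m$, with $\|Z_m\|\le\sqrt N$. Summing (5) gives $\sum_{k\ge m}\mathcal D_k(Z_k)\le C$.

Put $Y_k=\sum_i\pi_{k,i}Z_{k,i}$. The identity in (5) gives
$$Y_{k+1}-Y_k=-\sum_i\pi_{k+1,i}R_{i,k}Z_{k,i}.$$
Hence $|p^T(Y_{k+1}-Y_k)|^2\le(p^TR_kp)\,\mathcal D_k(Z_k)$ for all $p$. This means that $Y_{k+1}-Y_k=R_k^{1/2}u_k$ with $\|u_k\|^2\le\mathcal D_k(Z_k)$. Since $Y_k$ is a convex combination of the $Z_{k,i}$,
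$$Y_k^TR_kY_k\le2\sum_iZ_{k,i}^TR_{i,k}Z_{k,i}+2hq_k\sum_i\|Y_k-Z_{k,i}\|^2\le C\mathcal D_k(Z_k).$$
Thus $Y$ is a $B$-orbit for $\{(R_k,0)\}$, with $B$ independent of $m$ and $Z_m$.

Suppose $\{R_k\}$ is exciting. Then $Y_k\to0$ by Lemma 2(I). Also $\sum_kq_k=\infty$, since otherwise a constant $z$ would have finite action. So $\max_{i,j}\|Z_{k,i}-Z_{k,j}\|\to0$ along a subsequence, and $Z_k\to0$ along it. Since $\Psi$ is bounded, $Z_k\to0$.

Suppose instead that $J(z)<\infty$. Take $Z_m=\mathbf 1_N\otimes z_m$ with $m$ large. Then $Z_k\not\to0$ by Lemma 2(II). Hence $\mathcal S=\mathcal E$ a.s.

It remains to check that Lemma C.2 applies.

- In case (a), $\Lambda_k\ge0$, so condition (i) holds with $\Theta_k=I$, by (A.1).
- In case (b), the $\pi_k$ are deterministic. By (5), condition (i) holds with $\Theta_k=\operatorname{diag}(\pi_k)^{1/2}\otimes I_n$ for $k\ge k_0$ and $\Theta_k=I$ otherwise.
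- In case (c), condition (ii) holds by Lemma 1 and the bound on $\Psi$.

In each case the bounds are deterministic. The last three paragraphs of the proof of Theorem 1 now apply unchanged. ∎

**Proof of Corollary 2.** For $t\in\mathcal I_k$, the gains lie between $1/(h(k+1))$ and $1/(k+1)$. So Theorem 3(c) applies with $q_k=C/(k+1)$. Condition (6) implies (3) for $S_k=R_k$ and $r_k=k+2$. If $n=1$ and (6) fails, exchanging the order of summation gives $\sum_kR_k<\infty$. A constant $z$ then has finite action. ∎

**Proof of Theorem 4.** Since $0\le S_k\le I$, the recursion $Y_{k+1}=(I-S_k)Y_k$ gives
$$\|Y_{k+1}\|^2\le\|Y_k\|^2-Y_k^TS_kY_k .$$
So its solutions starting from unit vectors are $2$-orbits. Every factor $I-S_k$ is invertible, and the equivalence follows from Lemma 2.

Assume (7), and put $r_{-1}=1$. Then $\|S_k\|=1-r_{k-1}/r_k$. If $n=1$, the product equals $1/r_k$ and tends to zero.

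Let $n\ge2$, $s_k=\ln r_k$ and $d_k=s_{k+1}-s_k$. Since $\lambda_{\max}(M_k)\ge(r_k-1)/n$, there is $c>0$ with $\lambda_{\min}(M_k)\ge cr_k/s_k$ for large $k$. Testing $M_{k+1}$ on a unit vector orthogonal to $\varphi_{k+1}$ gives $\lambda_{\min}(M_{k+1})\le r_k$. Hence $d_k\le\ln(s_{k+1}/c)$.

For large $k$, this implies first $s_{k+1}\le2s_k$, and then $1+d_k\le2\ln s_k$. Using $1-e^{-d}\ge d/(1+d)$, we get
$$\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big)\lambda_{\min}(M_k)\ge\frac{c(1-e^{-d_k})}{s_k}\ge\frac{c\,d_k}{2s_k\ln s_k}\ge\frac c2\int_{s_k}^{s_{k+1}}\frac{ds}{s\ln s}.$$
Since $s_k\to\infty$, condition (3) holds, and $\{S_k\}$ is exciting.

Finally, apply Lemma C.2 under condition (i), with $X_k=\hat x_k-x_0$, $T_k=I-S_k$, $\gamma_k=0$ and $\beta_k^2=C(r_k-r_{k-1})/r_k^{2-\eta}$. Here $\sum_k\beta_k^2\le C\int_1^\infty r^{\eta-2}dr<\infty$. ∎

**Verification of Example 1.** Test $A_k$ on $\mathbf 1_N\otimes z$, where $z$ is a unit vector with $H_1(kh)z=0$. This gives $\Lambda_k^+=\mathcal O(k^{-2-\tau})$ for every $h$, so the condition of [1] fails. From now on take $h=1$.

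Let $\tau=1$. With $\mathrm i=\sqrt{-1}$, we have $\sum_{l=1}^kl^{2\mathrm i}=k^{1+2\mathrm i}/(1+2\mathrm i)+\mathcal O(\ln k)$. Hence, uniformly in $\phi$,
$$\sum_{l=1}^k\cos^2(\ln l-\phi)\ge\frac k2\Big(1-\frac1{\sqrt5}\Big)-\mathcal O(\ln k).$$
So (6) holds.

Let $\tau<1$, and take $z_k=(-\sin\ln(k+1),\cos\ln(k+1))^T$. Then $R_kz_k=0$, and
$$z_{k+1}-z_k=-\frac{H_1^T(k)}{k+1}+\mathcal O(k^{-2})=R_k^{1/2}u_k+\mathcal O(k^{-2}),\qquad\|u_k\|^2=(k+1)^{\tau-2}.$$
By Lemma C.1(a), $J(z)<\infty$. Now apply Theorem 3(b). ∎

**Verification of Example 2.** The weights are predictable, so (A1)–(A3) and (C) follow by inspection. Put $d=\delta_1-\delta_2$ and $s=\delta_1+\delta_2$. With the gains evaluated at time $t$,
$$d(t+1)=(1-a-3b)d(t)+2b\zeta(t),\qquad s(t+1)=(1-a)s(t)+b|d(t)| .$$
So $d(t)$ is a centered normal variable, and its variance satisfies $\sigma_{t+1}^2\ge(1-8b)\sigma_t^2+4b^2$. Since $b$ is nonincreasing and not summable, for large $t$,
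$$\sigma_t^2\ge\frac{b(t)}2\Big(1-\prod_{l<t}(1-8b(l))\Big)\ge\frac{b(t)}4 .$$
Define $\tilde s(0)=0$ and $\tilde s(t+1)=(1-a)\tilde s(t)+a\min\{1,|d(t)|/\sqrt b\}$. Because $a=b^{3/2}$, we have $0\le\tilde s(t)\le\min\{1,s(t)\}$. Because $\sum a(t)=\infty$,
$$\liminf_{t\to\infty}\mathbb E\tilde s(t)\ge\mathbb E\min\{1,|\zeta(0)|/2\}>0 .$$
So $s(t)$ does not tend to zero in probability. ∎

## Appendix B. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $\mathcal L(t)$ be the Laplacian of $[w_{ij}(t)]$, and put
$$D(t)=b(t)\mathcal L(t)\otimes I_n+a(t)\operatorname{diag}\big(H_i^T(t)H_i(t)\big).$$
Then $A_k=\sum_{t\in\mathcal I_k}\mathbb E_kD(t)$, and
$$\delta(t+1)-\delta(t)=-D(t)\delta(t)+\nu(t)-\lambda(t)x(t),$$
where $\nu_i=aH_i^Tv_i+b\sum_jw_{ij}f_{ji}(x)\xi_{ji}$. Let $t\in\mathcal I_k$. Given $\mathscr F(t-1)$, the term $\nu(t)$ has mean zero and second moment at most $Cq_k^2(1+\|\delta(t)\|)^2$, and $D(t)$ has second moment at most $Cq_k^2$.

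Write $|Y|_k=(\mathbb E_k\|Y\|^2)^{1/2}$ and $p=q_k+\ell_k$. Since $\delta(t)$ is $\mathscr F(t-1)$-measurable, the tower property gives
$$|\delta(t+1)-\delta(t)|_k\le Cp\,(1+|\delta(t)|_k).$$
By induction, for $kh\le t\le(k+1)h$,
$$|\delta(t)-X_k|_k\le Cp(1+p)^{h-1}(1+\|X_k\|).\tag{B.1}$$
Together with $\|A_k\|\le Cq_k$, this gives the second inequality of the lemma. Next,
$$\mathbb E_kg_k=-\sum_{t\in\mathcal I_k}\mathbb E_k\big[D(t)(\delta(t)-X_k)+\lambda(t)x(t)\big].$$
The first inequality follows from the Cauchy–Schwarz inequality, (B.1), and $q_kp\le(q_k^2+\ell_k)(1+p)$. ∎

**Proof of Lemma 2.** For a $B$-orbit, $\sum_k\|Y_{k+1}-Y_k\|^2$ is bounded independently of $m$ and of the orbit. Hence $\sum_kY_{k+1}^TS_kY_{k+1}\le B'$, for a constant $B'\ge1$ with the same independence.

(I) Since $K_k$ is skew,
$$\|Y_{k+1}\|^2-\|Y_k\|^2=2Y_k^T(S_k^{1/2}u_k+\rho_k)+\|Y_{k+1}-Y_k\|^2 .$$
The right side is absolutely summable, so $\nu_k=\|Y_k\|$ converges. Suppose the limit is positive. Then $\sum_k|\nu_{k+1}-\nu_k|<\infty$. Put $z_k=Y_k/\nu_k$ for large $k$, and choose the earlier unit vectors arbitrarily. For large $k$,
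$$z_{k+1}-(I-K_k)z_k=\nu_{k+1}^{-1}\big[S_k^{1/2}u_k+\rho_k+(\nu_k-\nu_{k+1})(I-K_k)z_k\big].$$
Lemma C.1(a) gives $J(z)<\infty$, a contradiction.

(II) Put $d_k=z_{k+1}-(I-K_k)z_k$. Since $K_k$ is skew,
$$Y_{k+1}^Tz_{k+1}-Y_k^Tz_k=Y_{k+1}^Td_k+(K_kY_k)^TK_kz_k+(S_k^{1/2}u_k+\rho_k)^T(I-K_k)z_k .$$
Let $\vartheta=\min\{1/B,1/(4B')\}$. Taking $p=\pm\vartheta Y_{k+1}$ in the definition of $\psi$ gives
$$|Y_{k+1}^Td_k|\le\vartheta\,Y_{k+1}^TS_kY_{k+1}+\psi_{S_k}(d_k)/\vartheta .$$
So the total variation of $Y_k^Tz_k$ over $k\ge m$ is at most
$$\frac14+\sum_{k\ge m}\Big[\frac{\psi_{S_k}(d_k)}\vartheta+B\|K_k\|^2+B\epsilon_k\|I-K_k\|\Big]+\Big(B\sum_{k\ge m}\|S_k^{1/2}(I-K_k)z_k\|^2\Big)^{1/2}.$$
Both sums are tails of convergent series that do not depend on the orbit. For large $m$ the bound is at most $1/2$. Since $Y_m^Tz_m=1$, we get $\|Y_k\|\ge Y_k^Tz_k\ge1/2$. ∎

**Proof of Lemma 3.** Choose $k_0$ with $(Nh+\theta)q_k\le1/2$ for $k\ge k_0$. Then $P_k=I-L_k$ is stochastic, with diagonal entries at least $1/2$.

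Let $\kappa=\min\{1/N,\theta/(Nh+\theta)\}$. Let $\mathcal P$ be the set of probability vectors with $\pi(V)\ge\kappa^{N-|V|}$ for every nonempty set $V$ of nodes. This set is compact and contains the uniform vector.

We claim that $P_k^T\mathcal P\subset\mathcal P$. For a nonempty proper subset $V$, condition (C) gives $i\notin V$ and $j\in V$ with $W_{ij,k}\ge\theta q_k$. Hence, for $\pi\in\mathcal P$,
$$
\begin{aligned}
(P_k^T\pi)(V)&\ge(1-Nhq_k)\pi(V)+\theta q_k\pi_i\\
&=(1-(Nh+\theta)q_k)\pi(V)+\theta q_k\,\pi(V\cup\{i\})\ \ge\ \kappa^{N-|V|}.
\end{aligned}
$$
Now start from the uniform vector at a terminal time, iterate backward, and let the terminal time tend to infinity along a diagonal subsequence. This gives $\pi_k\in\mathcal P$ with $\pi_k=P_k^T\pi_{k+1}$. All entries are at least $\kappa^{N-1}$.

For each row of $P=P_k$, the variance identity gives
$$\sum_jP_{ij}\|Z_j\|^2-\Big\|\sum_jP_{ij}Z_j\Big\|^2=\sum_{j<l}P_{ij}P_{il}\|Z_j-Z_l\|^2\ge\frac12\sum_{j\ne i}W_{ij,k}\|Z_i-Z_j\|^2 .$$
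Multiply by $\pi_{k+1,i}$ and sum over $i$. Any two nodes are joined by at most $N-1$ arcs of weight at least $\theta q_k$. Therefore
$$\|(P_k\otimes I_n)Z\|_{\pi_{k+1}}^2\le\|Z\|_{\pi_k}^2-\frac{q_k}C\max_{i,j}\|Z_i-Z_j\|^2 .$$
Finally, since $\|P_k-I\|$ and $\|R_{i,k}\|$ are at most $Cq_k$,
$$\|(I-A_k)Z\|_{\pi_{k+1}}^2\le\|(P_k\otimes I_n)Z\|_{\pi_{k+1}}^2-2\sum_i\pi_{k+1,i}Z_i^TR_{i,k}Z_i+Cq_k^2\|Z\|^2 .$$
The last two inequalities give (5). ∎

## Appendix C. Key Lemmas

**Lemma C.1.** Let $S,S'\ge0$.

(a) $\psi_S(S^{1/2}u+\rho)\le\|u\|^2/4+\|\rho\|$.

(b) $\psi_{S+S'}(d+d')\le\psi_S(d)+\psi_{S'}(d')$.

(c) If $S'\ge cS$ with $0<c\le1$, then $\psi_{S'}(d)\le\psi_S(d)/c$. Also $\psi_S(d+d')\le2\psi_S(d)+2\psi_S(d')$.

(d) If $\|d\|\le2$, then $\|d\|^2\le4(1+\|S\|)\psi_S(d)$.

*Proof.* Part (a) follows by completing the square, and (b) is immediate from the definition. The first claim of (c) follows from
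$$p^Td-c\,p^TSp=c^{-1}\big[(cp)^Td-(cp)^TS(cp)\big].$$
The second follows from the first and from (b), applied to $S/2+S/2$. For (d), take $p=d/(2+2\|S\|)$. ∎

**Lemma C.2.** Let the square matrices $T_k$ and the numbers $\beta_k,\gamma_k\ge0$ be $\mathcal F_k$-measurable, with $\sum_k(\gamma_k+\beta_k^2)<\infty$ a.s. Define $\Psi$ and $\mathcal S$ from $T_k$ as in Appendix A. Call an adapted sequence $X$, defined from some index on, *admissible* if $g_k=X_{k+1}-T_kX_k$ satisfies
$$\|\mathbb E_kg_k\|\le\gamma_k(1+\|X_k\|),\qquad\mathbb E_k\|g_k\|^2\le\beta_k^2(1+\|X_k\|)^2 .$$
Assume one of the following.

(i) There are deterministic invertible matrices $\Theta_k$ with $\sup_k(\|\Theta_k\|+\|\Theta_k^{-1}\|)<\infty$ such that $\omega_k=(\|\Theta_{k+1}T_k\Theta_k^{-1}\|-1)^+$ is a.s. summable.

(ii) The sequences $\beta_k$ and $\gamma_k$ are deterministic, and
$$\|\Psi(k,m)\|\le C,\qquad\|T_k-I\|\le Cq_k,\qquad\beta_k\le C(q_k+\ell_k).$$
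Here $C,q_k,\ell_k\ge0$ are deterministic, $q_k$ is nonincreasing, and $\sum_k(q_k^{3/2}+\ell_k)<\infty$.

Then the following hold.

(I) Every admissible sequence is a.s. bounded and tends to zero a.s. on $\mathcal S$.

(II) Let $\{e_p\}$ be a fixed basis. For all $m$ and $p$, let $X^{m,p}$ be admissible with $X_m^{m,p}=e_p$. Then $\mathcal S$ occurs a.s. on the event that all these sequences tend to zero.

(III) In case (i), assume also that $\gamma_k+\beta_k^2+\omega_k$ is dominated by a deterministic summable sequence. Then, in either case, an admissible sequence with a square integrable initial value is bounded in $L^2$, and $\mathbb E[\|X_k\|^2\mathbf 1_{\mathcal S}]\to0$.

*Proof.* In both cases $\bar\Psi=\sup_{k\ge m\ge0}\|\Psi(k,m)\|$ is finite a.s. Under the hypotheses of (III), it is bounded by a constant. For $X$ defined at index $m$, put
$$V_k=\frac{\|X_k-\Psi(k,m)X_m\|^2}{(1+\|X_m\|)^2},\qquad\Delta_m(X)=\sup_{k\ge m}\sqrt{V_k}.$$
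We first show that
$$\lim_{m\to\infty}\sup_X\mathbb P\{\Delta_m(X)>\varepsilon\}=0\quad\text{for every }\varepsilon>0.\tag{C.1}$$
Under the hypotheses of (III), we also show that, for large $m$,
$$\sup_{k\ge m}\mathbb E_mV_k\le\varepsilon_m,\quad\text{with deterministic }\varepsilon_m\to0.\tag{C.2}$$

*Case (i).* The substitution $X_k\mapsto\Theta_kX_k$ changes admissibility and $V_k$ only by bounded factors, so assume $\Theta_k=I$. Replace $\gamma_k$ by $\gamma_k+\beta_k^2+\omega_k$. Fix $\eta\in(0,1]$, and define the stopping time
$$\varsigma=\inf\{k\ge m:\gamma_m+\dots+\gamma_k>\eta\}.$$
On $\{k<\varsigma\}$ we have $\|\Psi(k,m)\|\le e$, and so $1+\|X_k\|\le(1+\|X_m\|)(e+\sqrt{V_k})$. Hence, on this event,
$$\mathbb E_kV_{k+1}\le(1+\gamma_k)^2V_k+2\gamma_k(1+\gamma_k)\sqrt{V_k}\,(e+\sqrt{V_k})+\gamma_k(e+\sqrt{V_k})^2\le V_k+c\gamma_k(1+V_k),$$
with an absolute constant $c$. It follows that
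$$e^{c\eta}(1+V_{k\wedge\varsigma})\prod_{m\le l<k\wedge\varsigma}(1+c\gamma_l)^{-1}-1$$
is a supermartingale. It dominates $V_{k\wedge\varsigma}$ and starts at $e^{c\eta}-1$. The maximal inequality gives
$$\mathbb P\{\Delta_m(X)>\varepsilon\}\le\frac{e^{c\eta}-1}{\varepsilon^2}+\mathbb P\Big\{\sum_{k\ge m}\gamma_k>\eta\Big\}.$$
Letting $m\to\infty$ and then $\eta\to0$ proves (C.1). In the dominated case, take the dominating sequence strictly positive and let $\eta$ be its tail sum from $m$. Then $\varsigma=\infty$, and (C.2) follows.

*Case (ii).* Take $m$ with $q_m\le1$. Split $\{m,m+1,\dots\}$ into intervals $\mathcal T_j=[t_j,t_{j+1})$, ending each as soon as its sum of $q_k$ reaches $1$. The last interval may be infinite. Each such sum is at most $2$. By monotonicity, $\sqrt{q_{t_{j+1}}}\le\sum_{k\in\mathcal T_j}q_k^{3/2}$ whenever $t_{j+1}<\infty$. Therefore
$$\sum_j\Big(\sum_{k\in\mathcal T_j}\beta_k^2\Big)^{1/2}\le C\sum_j\sqrt{q_{t_j}}+C\sum_{k\ge m}\ell_k\le C\Big(\sqrt{q_m}+\sum_{k\ge m}(q_k^{3/2}+\ell_k)\Big).\tag{C.3}$$

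Fix a horizon $\bar k>m$, and put $\tilde g_l=g_l-\mathbb E_lg_l$. Define
$$\mu=\max_{m\le k\le\bar k}\big(\mathbb E_m(1+\|X_k\|)^2\big)^{1/2}<\infty,\qquad\Sigma_j=\max_{t\in\mathcal T_j,\ t<\bar k}\Big\|\sum_{l=t_j}^t\tilde g_l\Big\|,$$
where an empty maximum is zero. Doob's inequality gives $\mathbb E_m\Sigma_j^2\le4\mu^2\sum_{k\in\mathcal T_j}\beta_k^2$.

We have $X_k-\Psi(k,m)X_m=\sum_{l=m}^{k-1}\Psi(k,l+1)g_l$ and $\|\Psi(k,l+1)-\Psi(k,l)\|\le Cq_l$. Summation by parts on each interval gives, path by path,
$$\max_{m\le k\le\bar k}\|X_k-\Psi(k,m)X_m\|\le C\sum_j\Sigma_j+C\sum_{l=m}^{\bar k-1}\gamma_l(1+\|X_l\|).$$
By (C.3), the right side has conditional $L^2$ norm at most $\eta_m\mu$, where $\eta_m\to0$ is deterministic and does not depend on $\bar k$ or $X$. So $\mu\le C(1+\|X_m\|)+\eta_m\mu$. Once $\eta_m\le1/2$, this gives $\mu\le2C(1+\|X_m\|)$. Letting $\bar k\to\infty$, we obtain $\mathbb E_m\Delta_m^2(X)\le C\eta_m^2$. This proves (C.1) and (C.2).

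*The conclusions.* The sequence $X$ is bounded a.s. on $\{\Delta_m(X)\le1\}$. So it is a.s. bounded, by (C.1). On $\mathcal S$,
$$\limsup_k\|X_k\|\le\Delta_m(X)\big(1+\sup_k\|X_k\|\big).$$
The right side tends to zero in probability as $m\to\infty$, which proves (I).

On the event in (II), $\limsup_k\|\Psi(k,m)e_p\|\le(1+\|e_p\|)\Delta_m(X^{m,p})$. Hence, for $l\le m$,
$$\limsup_k\|\Psi(k,l)\|\le C\bar\Psi\max_p\Delta_m(X^{m,p}).$$
By (C.1), the right side tends to zero in probability as $m\to\infty$, which proves (II).

For (III), each $X_m$ is square integrable by induction. Then (C.2), for one large $m$, shows that $X$ is bounded in $L^2$. For fixed $m$, dominated convergence gives $\Psi(k,m)X_m\mathbf 1_{\mathcal S}\to0$ in $L^2$. So $\limsup_k\mathbb E[\|X_k\|^2\mathbf 1_{\mathcal S}]\le C\varepsilon_m$ for every large $m$. ∎
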